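# Nearly optimal reduced meshes for the explicit integration of hyper reduced finite element models with path-dependent materials

Claude

*Autonomous unpublished manuscript*

Galerkin projection never decreases the stable time step of the central difference method in linearized structural dynamics. Hyper reduction can destroy this property, and its accuracy is usually controlled only near the training data. This work shows that time step and accuracy can be secured together for materials with memory. We consider material laws with a nonexpansive state update, which include small-strain associative plasticity and viscoplasticity. For any mesh and any reduced basis of dimension $k$, we construct non-negative weights on $O(q+k\varepsilon^{-2}\log^3(2k/\varepsilon))$ elements. They satisfy $q$ given training equations exactly and keep the critical time step of the elastic Galerkin model up to a factor $\sqrt{1+\varepsilon}$. They also reproduce the reduced internal force to within $\varepsilon L$ on *all* deformation paths of length at most $L$, where length means duration times root mean square speed in the energy norm. The number of elements depends neither on the mesh size nor on the number of time steps.

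For von Mises perfect plasticity and paths that are $N$ yield strains long, we show that $kN/\varepsilon^2$ elements are sufficient, and in the worst case necessary, for a force error of $\varepsilon$ times the yield level, up to logarithmic factors. The lower bound holds for $k^{-1/2}\le\varepsilon\le 1/5$ and $8\le N\le e^{ck}$, with $c>0$ an absolute constant. It applies to every method that computes the force from the current displacement and the current states of the sampled elements. Finally, for plastic and viscoplastic models with stiffness-proportional damping at least of the order of the time step, we prove nonlinear stability and an a priori error bound for all load histories of given total impulse.

## 1. INTRODUCTION

The cost of an explicit simulation is essentially the number of time steps multiplied by the number of elements evaluated per step. Projection onto a reduced basis lowers the first factor. Hyper reduction methods, such as Energy Conserving Sampling and Weighting (ECSW) [1, 2] or the Discrete Empirical Interpolation Method (DEIM) [3], lower the second. Applications such as crash simulation need both gains at once, for plastic materials and for load cases that were not seen in training.

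Bach, Song, Erhart and Duddeck [4] proved that the critical time step of a Galerkin reduced-order model (ROM) is at least that of the full-order model (FOM). For the hyper reduced model (HROM), they found that the ECSW weights work against this effect, and hypothesized that the projection often prevails. They also pointed out that small consistency errors are hoped for rather than guaranteed. This leaves the question of whether there is always a small reduced mesh that keeps the Galerkin time step and is provably accurate, and how small it can be.

Existing results answer parts of this question for materials without memory. The error estimates for ECSW and empirical quadrature [2, 5] depend on how well the training set covers the online states. For one fixed stiffness matrix, spectral sparsification preserves all eigenvalues to relative accuracy $\varepsilon$ with $O(k/\varepsilon^2)$ terms [6, 7], and Avron and Toledo [8] applied such sampling to finite element matrices. Among nonlinear results, that of Gajjar et al. [9] is closest to ours. They preserve distances between vectors of Lipschitz ridge functions on a ball of $\mathbb R^k$ with $O(k\varepsilon^{-2}\log^3k)$ samples; see also [10]. In plasticity, however, the force depends on the entire path, whose dimension grows with the number of time steps. Ortiz and Pedregal [11] determined optimal encodings of such histories at a single material point. We are not aware of upper or lower bounds on the size of a reduced mesh that is accurate for all histories.

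This work provides both, and they agree up to logarithmic factors in the parameter range stated above.

- Theorem 1 constructs the reduced mesh for the laws of section 2.1. It gives a sharper estimate for von Mises perfect plasticity.
- Theorem 2 derives the consequences for the explicit scheme. The bound on the trajectory error requires laws of plastic or viscoplastic type and a minimum amount of damping.
- Theorem 3 is the lower bound. It implies that exponentially many elements in $k$ can be necessary when only the amplitude of the deformation is bounded.

The main idea of the upper bound is that a return mapping accumulates *random* strain perturbations no faster than a random walk does. A Gaussian shift argument converts this into a bound on the number of distinguishable stress fields that is independent of the number of time steps. The remaining steps use known techniques: chaining as in [9], and sparsification by repeated partial colouring as in [12, 13]. The lower bound uses short load cycles that erase the memory of the sampled elements and leave most other elements elastic.

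**Notation.**
Bold letters denote matrices and vectors. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$, $\|\cdot\|_F$ are the spectral and Frobenius norms. For a family of element vectors $\boldsymbol\sigma=(\boldsymbol\sigma_e)$ we write $|\boldsymbol\sigma|^2=\sum_e|\boldsymbol\sigma_e|^2$ and $\|\boldsymbol\sigma\|_\infty=\max_e|\boldsymbol\sigma_e|$. The semi-definite order is $\preceq$. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. Logarithms are natural.

## 2. EXPLICIT INTEGRATION OF REDUCED MODELS WITH MEMORY

### 2.1. Material laws

Let $\mathbf x\in\mathbb R^k$ be the coordinates in a mass-orthonormal reduced basis. The index $e$ runs over a finite set $\Omega$ of elements or integration points. The strain of element $e$ is $\mathbf u_e=\mathbf B_e\mathbf x$, scaled such that $|\mathbf u_e|^2/2$ is the elastic energy. The reduced elastic stiffness and its norms are

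$$\mathbf K=\sum_e\mathbf B_e^T\mathbf B_e,\qquad \|\mathbf x\|_K^2=\mathbf x^T\mathbf K\mathbf x,\qquad \|\mathbf f\|_*^2=\mathbf f^T\mathbf K^{-1}\mathbf f .$$

The largest eigenvalue of $\mathbf K$ is $\omega^2$. We take $\mathbf K$ to be invertible. If there are rigid body modes, every $\mathbf B_e$ vanishes on them, and the construction is applied on the range of $\mathbf K$.

**Definition.** *(Admissible, standard and von Mises laws)*
*A material law is admissible if it maps a strain history with $\mathbf u^0=\mathbf 0$ to the stresses*

$$\mathbf z^n=\mathbf P\big(\mathbf z^{n-1}+\mathbf A(\mathbf u^n-\mathbf u^{n-1})\big),\qquad \boldsymbol\sigma^n=\mathbf G(\mathbf z^n,\mathbf z^{n-1},\dots), \tag{1}$$

*where the states $\mathbf z^n$ lie in a Euclidean space and vanish for $n\le0$. Here $\|\mathbf A\|_2\le1$, the map $\mathbf P$ is 1-Lipschitz, the map $\mathbf G$ is 1-Lipschitz for the norm $\sup_j|\mathbf z^j|$, and both maps vanish at zero.*

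*The law is standard if $\boldsymbol\sigma^n=\mathbf A^T\mathbf z^n$. A von Mises law is a standard law in which $\mathbf A$ is an orthogonal projector and $\mathbf P$ is the radial return onto a ball centred at the origin.*

Small-strain associative plasticity is standard for any convex elastic domain containing the origin, with or without linear hardening. The state is then the generalized stress in the energy norm, and $\mathbf P$ is the closest-point projection [14]. The backward Euler updates of Perzyna viscoplasticity and of Maxwell viscoelasticity are also standard. The choice $\mathbf z=\mathbf u$ covers all laws that are 1-Lipschitz in the maximum norm of the strain history, such as penalty contact with fixed normals.

Every element may have its own law. For von Mises laws with radii $\rho_e>0$ we put

$$\rho^2=\sum_e\rho_e^2 .$$

This is the energy norm of a stress field that is at yield everywhere, and it does not grow under mesh refinement.

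### 2.2. Central difference method and hyper reduction

Consider a path $\mathbf x=(\mathbf x^0=\mathbf 0,\mathbf x^1,\dots,\mathbf x^{n_t})$ and weights $\xi_e\ge0$. The Galerkin force, the hyper reduced force and the hyper reduced stiffness are

$$\mathbf f^n[\mathbf x]=\sum_e\mathbf B_e^T\boldsymbol\sigma_e^n,\qquad \mathbf f_\xi^n[\mathbf x]=\sum_e\xi_e\mathbf B_e^T\boldsymbol\sigma_e^n,\qquad \mathbf K_\xi=\sum_e\xi_e\mathbf B_e^T\mathbf B_e .$$

With the exact reduced damping matrix $\mathbf C=a_1\mathbf I+a_2\mathbf K$, $a_1,a_2\ge0$, the HROM is integrated by

$$\mathbf v^{n+1/2}=\mathbf v^{n-1/2}+\Delta t\big(\mathbf f_{\rm ext}^n-\mathbf C\mathbf v^{n-1/2}-\mathbf f^n_\xi[\mathbf x]\big),\qquad \mathbf x^{n+1}=\mathbf x^n+\Delta t\,\mathbf v^{n+1/2} \tag{2}$$

up to the time $T=n_t\Delta t$. We set $\mathbf v^{-1/2}=\mathbf 0$ and represent an initial velocity by an impulse in $\mathbf f^0_{\rm ext}$. The Galerkin ROM is the case $\xi_e\equiv1$.

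For a linear force $\mathbf K_t\mathbf x$ with $\mathbf K_t\succeq0$, the usual stability condition is

$$\tfrac{\Delta t}{2}\mathbf C+\tfrac{\Delta t^2}{4}\mathbf K_t\preceq\mathbf I . \tag{3}$$

It expresses the non-negativity of the discrete energy $\mathbf v^T(\mathbf I-\frac{\Delta t}2\mathbf C-\frac{\Delta t^2}4\mathbf K_t)\mathbf v+\bar{\mathbf x}^T\mathbf K_t\bar{\mathbf x}$, which does not increase without loads. Here $\bar{\mathbf x}$ is the midpoint displacement. Let $\Delta t^{ROM}_{\rm crit}$ be the largest step that satisfies (3) for $\mathbf K_t=\mathbf K$. This is the critical time step computed in [4].

ECSW training asks for $\sum_e\xi_e\mathbf t_e\approx\sum_e\mathbf t_e$, where $\mathbf t_e\in\mathbb R^q$ collects the contributions of element $e$ to the snapshot forces. We will satisfy these $q$ equations exactly, and in addition control the worst-case error

$$\operatorname{Err}(\xi,L)=\sup_{\ell(\mathbf x)\le L}\ \max_{n\le n_t}\big\|\mathbf f^n_\xi[\mathbf x]-\mathbf f^n[\mathbf x]\big\|_*,\qquad \ell(\mathbf x)^2=n_t\sum_{n=1}^{n_t}\|\mathbf x^n-\mathbf x^{n-1}\|_K^2 . \tag{4}$$

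We call $\ell(\mathbf x)$ the length of the path. It is at least the arc length, with equality at constant speed.

### 2.3. Exact training does not protect the time step

Consider a perfectly plastic rod with unit nodal masses, unit element stiffnesses and yield force $\sigma_y$. Its nodes are $0,\dots,2J+2$, and both ends are clamped. Take one basis vector, equal to $1$ at node 1, to $J^{-1/2}$ at the other odd nodes, and to $0$ at the even nodes. Before normalization, the reduced mass is 2 and the reduced stiffness is 4. All FOM eigenvalues are below 4.

Suppose that the snapshots are taken under monotone loading along this vector, after all elements have yielded. The reduced force is then $(2+2\sqrt J)\sigma_y$. The first element alone, with weight $2+2\sqrt J$, reproduces it exactly, so it is an optimal ECSW solution. On unloading, the eigenvalue of this HROM is $1+\sqrt J$. Its critical time step is therefore an arbitrarily small fraction of that of the FOM as $J\to\infty$.

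## 3. AUXILIARY RESULTS

### 3.1. Gaussian perturbations

The first lemma is the argument used by Talagrand to prove the dual Sudakov inequality [15, section 3.3]. It does not require the map to be linear.

**Lemma 1.** *(Gaussian shift)*
*Let $F$ be a continuous map from $\mathbb R^D$ to a normed space, let $\mathcal H\subset\{|\mathbf h|\le R\}$, and let $\boldsymbol\gamma$ be a standard Gaussian vector. Suppose that $\theta,\eta>0$ satisfy*

$$\Pr\big(\|F(\mathbf h+\theta\boldsymbol\gamma)-F(\mathbf h)\|\le\eta\big)\ge3/4\qquad\text{for all }\mathbf h\in\mathcal H .$$

*Then $F(\mathcal H)$ is covered by at most $2\exp(R^2/\theta^2)$ sets of diameter at most $4\eta$.*

*Proof.* Let $\mathbf h_i\in\mathcal H$ have images at mutual distances larger than $2\eta$. The sets $U_i=\{\mathbf h:\|F(\mathbf h)-F(\mathbf h_i)\|\le\eta\}$ are disjoint. The density of $\mathbf h_i+\theta\boldsymbol\gamma$ with respect to the law of $\theta\boldsymbol\gamma$ has second moment $\exp(|\mathbf h_i|^2/\theta^2)$. By the Cauchy–Schwarz inequality,

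$$9/16\le\Pr(\theta\boldsymbol\gamma\in U_i)\exp(R^2/\theta^2).$$

Summing over $i$ bounds the number of points. For a maximal family, the balls of radius $2\eta$ around the images form the required cover. □

The second lemma uses an exponential supermartingale of the type introduced by Robbins and Siegmund [16].

**Lemma 2.** *(Accumulation of noise)*
*Let $\boldsymbol\delta^n$ be an adapted sequence with $\boldsymbol\delta^0=\mathbf 0$ and $|\boldsymbol\delta^n|\le|\mathbf y^{n-1}+\boldsymbol\zeta^n|$. Suppose that $\mathbf y^{n-1}$ is determined by the past and that $|\mathbf y^{n-1}|\le|\boldsymbol\delta^{n-1}|$. Suppose also that, given the past, $\boldsymbol\zeta^n$ is centred Gaussian with $\mathbb E|\boldsymbol\zeta^n|^2\le\nu$. Then*

$$\Pr\Big(\max_{n\le p}|\boldsymbol\delta^n|>a\Big)\le\sqrt2\,\exp\Big(-\frac{a^2}{4p\nu}\Big).$$

*Proof.* Let $\lambda_i$ be the eigenvalues of the covariance of $\boldsymbol\zeta$, so that $\sum\lambda_i\le\nu$. For $t>\nu$, integration in the eigenbasis gives

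$$\mathbb E\,e^{|\mathbf y+\boldsymbol\zeta|^2/(2t)}=\prod_i\Big(1-\frac{\lambda_i}t\Big)^{-1/2}e^{y_i^2/(2(t-\lambda_i))}\le\Big(\frac t{t-\nu}\Big)^{1/2}e^{|\mathbf y|^2/(2(t-\nu))}.$$

With $t_n=(p+n)\nu$, the sequence $M_n=t_n^{-1/2}\exp(|\boldsymbol\delta^n|^2/(2t_n))$ is thus a non-negative supermartingale with $M_0=(p\nu)^{-1/2}$. On the event in question it exceeds $(2p\nu)^{-1/2}\exp(a^2/(4p\nu))$. The maximal inequality gives the claim. □

### 3.2. Continuity of the radial return

The next estimate is classical for the vector play operator in continuous time [17]. We prove it for the discrete update.

**Lemma 3.** *(Hölder continuity)*
*Consider a von Mises law of radius at most $r$. If two strain histories differ by at most $a\le r$ at all times, their stresses differ by at most $3\sqrt{ra}$ at all times.*

*Proof.* Replacing $\mathbf u$ by $\mathbf A\mathbf u$, we may assume $\mathbf A=\mathbf I$. Let $r_0\le r$ be the radius, and mark the second history by primes. The difference of the plastic strains, $\mathbf d=(\mathbf u-\boldsymbol\sigma)-(\mathbf u'-\boldsymbol\sigma')$, satisfies

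$$\mathbf d^n-\mathbf d^{n-1}=\lambda\boldsymbol\sigma^n-\lambda'\boldsymbol\sigma'^n,\qquad\lambda,\lambda'\ge0 .$$

A multiplier can be positive only if the corresponding stress has norm $r_0$. The definition of $\mathbf d$ gives $|\boldsymbol\sigma^n+\mathbf d^n|\le r_0+a$ and $|\boldsymbol\sigma'^n-\mathbf d^n|\le r_0+a$.

If $|\mathbf d^n|^2>2r_0a+a^2$, expanding these squares shows that $\lambda\,\mathbf d^n\cdot\boldsymbol\sigma^n\le0\le\lambda'\,\mathbf d^n\cdot\boldsymbol\sigma'^n$. Then $\mathbf d^n\cdot(\mathbf d^n-\mathbf d^{n-1})\le0$, and so $|\mathbf d^n|\le|\mathbf d^{n-1}|$. By induction, $|\mathbf d^n|^2\le2r_0a+a^2\le3ra$ for all $n$. The stresses therefore differ by at most $a+\sqrt{3ra}\le3\sqrt{ra}$. □

### 3.3. Random signs under linear constraints

The last lemma is a continuous version of the random walk of Lovett and Meka [12].

**Lemma 4.** *(Partial colouring)*
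*Let $W\subset\mathbb R^p$ be a subspace of codimension at most $p/4$. There is a random vector $\mathbf g\in W\cap[-1,1]^p$ such that $\mathbb E\,e^{\mathbf a\cdot\mathbf g}\le e^{2|\mathbf a|^2}$ for all $\mathbf a$, and such that at least $p/8$ entries equal $-1$ with probability at least $1/8$.*

*Proof.* Start a standard Brownian motion in $W$ at the origin. Whenever a coordinate reaches $\pm1$, freeze it, and continue in those directions of $W$ that leave the frozen coordinates unchanged. Let $\mathbf g$ be the position at time 4. The covariance rate of this martingale is at most $\mathbf I$, which gives the exponential bound.

If $p_f$ coordinates are frozen at the end, the motion has had at least $3p/4-p_f$ directions throughout. Hence $p\ge\mathbb E|\mathbf g|^2\ge3p-4\,\mathbb Ep_f$, that is, $\mathbb Ep_f\ge p/2$. By symmetry, the expected number of entries equal to $-1$ is at least $p/4$. This number is at most $p$, so it reaches $p/8$ with probability at least $1/8$. □

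If $W=\mathbb R^p$, independent random signs have the same properties.

## 4. THE SET OF REACHABLE STRESS FIELDS

In this section we consider at most $m$ elements, where $m\ge9$, with admissible laws and

$$\|\mathbf B_e\|_F\le\beta,\qquad\sum_e\mathbf B_e^T\mathbf B_e\preceq2\mathbf I . \tag{5}$$

The length of a path is measured with the Euclidean norm in (4). Let $\mathcal S$ be the set of all stress fields $(\boldsymbol\sigma^n_e)_e$ reached at some time $n\le n_t$ by some path with $\ell(\mathbf x)\le L$. We distinguish two cases.

- **General case.** We put $\Lambda=L$.
- **Von Mises case.** All laws are von Mises laws, and for some $\rho>0$ the radii satisfy $\rho_e\le r:=\beta\rho/\sqrt k$ and $\sum_e\rho_e^2\le2\rho^2$. Moreover, $N:=L/\rho$ lies in $[1,m/k]$. We put $\Lambda=\sqrt{L\rho}$.

From (1) we have $|\boldsymbol\sigma_e^n|\le\sum_j|\mathbf B_e(\mathbf x^j-\mathbf x^{j-1})|$. Using Minkowski's inequality in the first case and $|\boldsymbol\sigma_e|\le\rho_e$ in the second, we obtain

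$$\|\boldsymbol\sigma\|_\infty\le\beta L,\qquad|\boldsymbol\sigma|\le\sqrt2\,\Lambda\qquad(\boldsymbol\sigma\in\mathcal S). \tag{6}$$

### 4.1. Covering numbers

Let $\mathcal N(\eta)$ be the least number of sets of $\|\cdot\|_\infty$-diameter at most $\eta$ that cover $\mathcal S$.

**Proposition 1.** *(Entropy of the reachable stresses)*
*For every number of time steps,*

$$\log\mathcal N(\eta)\lesssim\frac{\beta^2\Lambda^2\log m}{\eta^2}. \tag{7}$$

*This holds for all $\eta>0$ in the general case, and for $\eta\ge r/m$ in the von Mises case.*

*Proof.* We identify a path with its vector of increments $\mathbf h\in\mathbb R^{kn_t}$. The condition $\ell(\mathbf x)\le L$ becomes $|\mathbf h|\le R=L/\sqrt{n_t}$.

*General case.* A field reached at time $n$ is also reached at time $n_t$, by a path that first rests for $n_t-n$ steps and is no longer than the original one. Thus $\mathcal S$ is the image of the ball of radius $R$ under the map $F$ that returns the final stress field.

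Perturb each increment by $\theta\boldsymbol\gamma^n$, with independent standard Gaussian vectors $\boldsymbol\gamma^n\in\mathbb R^k$. Since $\mathbf P_e$ is 1-Lipschitz, the resulting change $\boldsymbol\delta_e^n$ of the state satisfies

$$|\boldsymbol\delta_e^n|\le|\boldsymbol\delta_e^{n-1}+\theta\mathbf A_e\mathbf B_e\boldsymbol\gamma^n| .$$

Lemma 2 applies with $\nu=\theta^2\beta^2$, and the final stress changes by at most $\max_n|\boldsymbol\delta_e^n|$. Choose $\theta$ such that

$$(\eta/4)^2=4n_t\theta^2\beta^2\log(6m).$$

By a union bound over the elements, $F$ changes by more than $\eta/4$ with probability at most $\sqrt2/6<1/4$. Lemma 1 yields

$$\log\mathcal N(\eta)\le\log2+\frac{L^2}{n_t\theta^2}=\log2+\frac{64\beta^2L^2\log(6m)}{\eta^2},$$

in which $n_t$ has cancelled. For $\eta<2\beta L$ the second term dominates the first. For larger $\eta$, one set suffices by (6).

*Von Mises case.* One set suffices if $\eta\ge2r$. Otherwise put $a=\eta^2/(9r)\le r$. By Lemma 3, it is enough to divide the paths into classes within which all strains differ by at most $a$ at all times. Let

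$$J=\lceil Nr/a\rceil,\qquad p=\lceil n_t/J\rceil .$$

The assumptions $\eta\ge r/m$ and $kN\le m$ give $J\le2Nr/a\le18m^3$ and $\beta L/a=\sqrt k\,Nr/a\le9m^3$.

First, we classify the at most $J$ points $\mathbf x^p,\mathbf x^{2p},\dots$. Each lies in the ball of radius $L$, which can be divided into at most $(1+8\beta L/a)^k$ cells of diameter at most $a/(2\beta)$. This fixes the strains at these times up to $a/2$. The logarithm of the number of classes is $\lesssim kJ\log m$.

Second, we classify the remainders

$$F'(\mathbf h)=\big(\mathbf B_e(\mathbf x^n-\mathbf x^{p\lfloor n/p\rfloor})\big)_{e,n}$$

in the maximum norm over $e$ and $n$. They vanish if $p=1$. Otherwise, their Gaussian perturbation consists of at most $m(J+1)$ random walks, each with at most $p-1\le n_t/J$ steps. Choose $\theta$ such that $(a/8)^2=4(n_t/J)\theta^2\beta^2\log(6m(J+1))$. Lemmas 2 and 1 give classes of diameter at most $a/2$, and the logarithm of their number is at most

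$$\log2+\frac{256\,\beta^2L^2}{Ja^2}\log(6m(J+1))\lesssim kJ\log m ,$$

because $\beta^2L^2/a^2\le kJ^2$. The common refinement of both classifications has the required property. Finally, $kJ\lesssim kNr^2/\eta^2=\beta^2L\rho/\eta^2$. □

### 4.2. Force error caused by random signs

**Proposition 2.** *(One reweighting step)*
*Let $\mathbf g$ be as in Lemma 4. There is an absolute constant $C_0$ such that, in both cases,*

$$\mathbb E\sup_{\boldsymbol\sigma\in\mathcal S}\Big|\sum_eg_e\mathbf B_e^T\boldsymbol\sigma_e\Big|\le C_0\,\beta\Lambda\log^{3/2}m . \tag{8}$$

*In particular, (5) implies $\mathbb E\|\sum_eg_e\mathbf B_e^T\mathbf B_e\|_2\le C_0\beta\log^{3/2}m$.*

*Proof.* The set $\mathcal U=\{(\mathbf B_e\mathbf y)_e:|\mathbf y|\le1\}$ is the set $\mathcal S$ for the law $\boldsymbol\sigma=\mathbf u$ with $n_t=L=1$. It therefore satisfies (6) and (7) with $L=\Lambda=1$, and the second claim is a special case of the first.

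The supremum in (8) equals $\sup_{\boldsymbol\tau\in\mathcal T}\mathbf g\cdot\boldsymbol\tau$, where

$$\mathcal T=\{(\mathbf u_e\cdot\boldsymbol\sigma_e)_e:\mathbf u\in\mathcal U,\ \boldsymbol\sigma\in\mathcal S\}.$$

This set contains zero. By (6), its points satisfy $|\boldsymbol\tau|\le\sqrt2\beta\Lambda$ and

$$|\boldsymbol\tau-\boldsymbol\tau'|\le\sqrt2\,\Lambda\|\mathbf u-\mathbf u'\|_\infty+\sqrt2\,\|\boldsymbol\sigma-\boldsymbol\sigma'\|_\infty .$$

Let $\delta\ge\delta_0=\beta\Lambda/\sqrt m$. Cover $\mathcal U$ at scale $\delta/(3\Lambda)$ and $\mathcal S$ at scale $\delta/3$. In the von Mises case, $\beta\Lambda\ge r$ and $m\ge9$ ensure that $\delta/3\ge r/m$. Proposition 1 then bounds the Euclidean covering number of $\mathcal T$ by

$$\log\mathcal N_{\mathcal T}(\delta)\lesssim\beta^2\Lambda^2\delta^{-2}\log m .$$

The process $\mathbf g\cdot\boldsymbol\tau$ has subgaussian increments. We apply Dudley's entropy bound [15, chapter 11] down to the scale $\delta_0$ and estimate the remainder by $|\mathbf g|\le\sqrt m$. This gives

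$$\mathbb E\sup_{\boldsymbol\tau\in\mathcal T}\mathbf g\cdot\boldsymbol\tau\lesssim\sqrt m\,\delta_0+\int_{\delta_0}^{3\beta\Lambda}\sqrt{\log\mathcal N_{\mathcal T}(\delta)}\,d\delta\lesssim\beta\Lambda\log^{3/2}m .\qquad\square$$

## 5. CONSTRUCTION OF THE REDUCED MESH

### 5.1. Algorithm

We replace $\mathbf B_e$ by $\mathbf B_e\mathbf K^{-1/2}$, so that $\mathbf K=\mathbf I$ and the norms in (4) are Euclidean. To control stiffnesses and yield radii at the same time, we define

$$\hat{\mathbf B}_e=\operatorname{diag}\Big(\mathbf B_e,\ \frac{\rho_e}{\rho}\mathbf I_k\Big),\qquad\mathbf H_e=\hat{\mathbf B}_e^T\hat{\mathbf B}_e,\qquad\varphi(m)=\sqrt{8k/m}\,\log^{3/2}m .$$

Then $\sum_e\mathbf H_e=\mathbf I_{2k}$. For laws without yield radii, any positive numbers $\rho_e$ may be used.

**Algorithm 1** Reduced mesh by repeated random reweighting

**Input:** Matrices $\mathbf H_e$, training vectors $\mathbf t_e\in\mathbb R^q$, target size $s$.
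**Output:** Weights $\xi_e\ge0$.

1. Set $\xi_e\leftarrow1$ for all $e$.
2. Let $m$ be the number of positive weights. Stop if $m\le s$.
3. Let $\Omega'=\{e:\xi_e>0,\ \xi_e\operatorname{tr}\mathbf H_e\le8k/m\}$.
4. Draw $\mathbf g\in[-1,1]^{\Omega'}$ by Lemma 4, in the subspace $\sum_{e\in\Omega'}g_e\xi_e\mathbf t_e=\mathbf 0$.
5. Repeat step 4 until at least $|\Omega'|/8$ entries equal $-1$ and $\|\sum_{e\in\Omega'}g_e\xi_e\mathbf H_e\|_2\le16C_0\varphi(m)$.
6. Set $\xi_e\leftarrow(1+g_e)\xi_e$ for $e\in\Omega'$, and return to step 2.

Without training data, step 4 is one coin toss per element, which decides whether the element is deleted or its weight is doubled.

### 5.2. Reduced mesh theorem

**Theorem 1.** *(Reduced meshes for materials with memory)*
*There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and*

$$s\ge\max\big\{8q,\ Ck\varepsilon^{-2}\log^3(2k/\varepsilon)\big\}.$$

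*Then Algorithm 1 terminates almost surely with at most $s$ positive weights, and the following statements hold.*

*(a) Every output satisfies $\sum_e\xi_e\mathbf t_e=\sum_e\mathbf t_e$ and $(1-\varepsilon)\mathbf K\preceq\mathbf K_\xi\preceq(1+\varepsilon)\mathbf K$.*

*(b) For every choice of admissible laws, every $n_t$ and every $L>0$,*

$$\mathbb E\operatorname{Err}(\xi,L)\le\varepsilon L .$$

*(c) For von Mises laws with the radii $\rho_e$, every $n_t$ and every $L>0$,*

$$\mathbb E\operatorname{Err}(\xi,L)\le\varepsilon\sqrt{L\rho}.$$

The supremum over the paths lies inside the expectation. For given laws, $n_t$ and $L$, there is thus a single reduced mesh that attains the bound on all paths. A random output attains twice the bound with probability at least $1/2$.

*Proof.* Consider any sequence $m_1>m_2>\dots>s$ with $m_{j+1}\le\frac{15}{16}m_j$. The function $\varphi$ decreases for $m\ge e^3$, and $\varphi((16/15)^is)\le(15/16)^{i/2}(1+i)^{3/2}\varphi(s)$. Hence $\sum_j\varphi(m_j)\lesssim\varphi(s)$. We fix $C$ so large that every such sequence satisfies

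$$16C_0\sum_j\varphi(m_j)\le\varepsilon . \tag{9}$$

We show by induction that $\|\sum_e\xi_e\mathbf H_e-\mathbf I\|_2\le\varepsilon$ before every round, and that every round decreases $m$ by at least $m/16$.

The first property gives $\sum_e\xi_e\operatorname{tr}\mathbf H_e\le4k$. Therefore $|\Omega'|\ge m/2\ge4q$, and Lemma 4 is applicable. The matrices $\sqrt{\xi_e}\,\hat{\mathbf B}_e$, $e\in\Omega'$, satisfy (5) with $\beta^2=8k/m$. By Proposition 2 and Markov's inequality, the second test in step 5 fails with probability at most $1/16$. A draw is thus accepted with probability at least $1/8-1/16=1/16$. An accepted draw removes at least $m/16$ elements, and by (9) the accepted changes of $\sum_e\xi_e\mathbf H_e$ add up to at most $\varepsilon$. This completes the induction. Step 4 preserves the training equations, and the upper left block of $\sum_e\xi_e\mathbf H_e$ is $\mathbf K_\xi$. This proves termination and (a).

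The stresses along a prescribed path do not depend on the weights. A round therefore changes the force along this path by

$$\sum_{e\in\Omega'}g_e\,(\sqrt{\xi_e}\,\mathbf B_e)^T(\sqrt{\xi_e}\,\boldsymbol\sigma_e^n). \tag{10}$$

Multiplying strain, state and stress by $\sqrt{\xi_e}$ turns an admissible law into an admissible law. Proposition 2 bounds the expected supremum of the norm of (10) by $C_0\varphi(m)L$, given the previous rounds. Conditioning on acceptance increases this expectation by a factor of at most 16. Summing over the rounds and using (9) proves (b).

For (c) we may assume $L\ge\rho$, since otherwise (b) is stronger. The rescaled radii are $\sqrt{\xi_e}\rho_e$. The lower right blocks of the matrices $\mathbf H_e$ show that $\xi_e\rho_e^2\le\beta^2\rho^2/k$ on $\Omega'$ and that $\sum_e\xi_e\rho_e^2\le2\rho^2$. If $L/\rho\le m/k$, the von Mises case of Proposition 2 gives the bound $C_0\varphi(m)\sqrt{L\rho}$ for (10). If $L/\rho>m/k$, the norm of (10) is at most $2\rho\le\beta\sqrt{L\rho}$ by the Cauchy–Schwarz inequality. The same bound then holds, as we may take $C_0\ge1$. We sum over the rounds as before. □

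An elastic pressure or a linear kinematic hardening term can be added to the von Mises stress. Such a term has no memory, so (b) applies to it with $n_t=1$. On paths with $\|\mathbf x^n\|_K\le R$, it adds at most $\varepsilon R$ to the bound in (c).

Part (b) also extends to laws of rate type, in which $\mathbf A_e$ depends on the state $\mathbf z_e^{n-1}$. Suppose that $\|\mathbf A_e(\mathbf z)\|_2\le1$ and that $\mathbf A_e$ has the Lipschitz constant $\alpha_e$. Restrict (4) to paths with $\alpha_e\sum_n|\mathbf u_e^n-\mathbf u_e^{n-1}|\le\Gamma$ for all $e$. In the proof of Proposition 1, Lemma 2 then applies to $\boldsymbol\delta_e^n$ divided by the deterministic factor $\prod_{j\le n}(1+\alpha_e|\mathbf u_e^j-\mathbf u_e^{j-1}|)\le\exp\Gamma$. The other steps are unchanged with $\Lambda=L\exp\Gamma$, and the bound becomes $\varepsilon L\exp\Gamma$.

## 6. STABILITY AND ACCURACY OF THE HYPER REDUCED MODEL

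**Theorem 2.** *(Central difference method on the reduced mesh)*
*Let $\xi_e\ge0$ be weights with $\mathbf K_\xi\preceq(1+\varepsilon)\mathbf K$, and let*

$$\Delta t\le\Delta t^{ROM}_{\rm crit}/\sqrt{1+\varepsilon}.$$

*(a) The HROM satisfies the stability condition (3) at every state whose element tangents $\mathbf D_e$ are symmetric with $0\preceq\mathbf D_e\preceq\mathbf I$.*

*(b) Every HROM trajectory with $\ell(\mathbf x)\le L$ is an exact trajectory of the Galerkin ROM, for loads that are changed by at most $\operatorname{Err}(\xi,L)$ in the norm $\|\cdot\|_*$ at each step.*

*(c) Suppose that the laws are standard and that $a_2\ge(1+\varepsilon)\Delta t/2$. Let $\mathbf v$ and $\mathbf v_\xi$ be the velocities of the nonlinear ROM and HROM for any load history with $\Delta t\sum_n|\mathbf f_{\rm ext}^n|\le\mathcal I$. Then both velocities are bounded by $2\mathcal I$, and*

$$\max_{n<n_t}\big|\mathbf v_\xi^{n+1/2}-\mathbf v^{n+1/2}\big|\le2\omega T\operatorname{Err}(\xi,2\omega T\mathcal I). \tag{11}$$

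*For the weights of Theorem 1, the expectation of the right-hand side is at most $4\varepsilon(\omega T)^2\mathcal I$.*

*Proof.* Condition (3) for the elastic ROM with the step $\sqrt{1+\varepsilon}\,\Delta t$ implies

$$\tfrac{\Delta t}2\mathbf C+\tfrac{(1+\varepsilon)\Delta t^2}4\mathbf K\preceq\mathbf I . \tag{12}$$

Since $\sum_e\xi_e\mathbf B_e^T\mathbf D_e\mathbf B_e\preceq(1+\varepsilon)\mathbf K$, this proves (a). For (b), add $\mathbf f^n[\mathbf x]-\mathbf f_\xi^n[\mathbf x]$ to the load.

For (c), put $\mathbf R=\mathbf I-\Delta t\,\mathbf C$ and $\mathbf S=(\mathbf R^2)^{1/2}$. Let $\mathbf E$ be the matrix with block rows $\Delta t\sqrt{\xi_e}\,\mathbf A_e\mathbf B_e$. For an eigenvalue $\mu$ of $\mathbf K$, let $b=\Delta t(a_1+a_2\mu)$. The number $(1+\varepsilon)\Delta t^2\mu$ is at most $2b$ by the assumption on $a_2$, and at most $4-2b$ by (12). It is thus at most $2-2|1-b|$, which gives

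$$\mathbf E^T\mathbf E+2\mathbf S\preceq2\mathbf I . \tag{13}$$

Consider two HROM trajectories whose loads differ by $\mathbf r^n$. At the beginning of step $n$, let $\mathbf w$ be the difference of their velocities, and let $\mathbf d$ be the difference of their weighted states $(\sqrt{\xi_e}\,\mathbf z_e^n)_e$. Define

$$Q_n=\mathbf w^T\mathbf S\mathbf w+|\mathbf d|^2,\qquad\mathbf y=\mathbf R\mathbf w-\mathbf E^T\mathbf d .$$

By (1) and (2), the new differences satisfy $\mathbf w^+=\mathbf y+\Delta t\,\mathbf r^n$ and $|\mathbf d^+|\le|\mathbf d+\mathbf E\mathbf w^+|$. Using $2\mathbf y^T\mathbf R\mathbf w\le\mathbf y^T\mathbf S\mathbf y+\mathbf w^T\mathbf S\mathbf w$ and (13), we find

$$\mathbf y^T\mathbf S\mathbf y+|\mathbf d+\mathbf E\mathbf y|^2=|\mathbf d|^2+2\mathbf y^T\mathbf R\mathbf w+\mathbf y^T(\mathbf S+\mathbf E^T\mathbf E-2\mathbf I)\mathbf y\le Q_n .$$

Moreover, (13) implies $\mathbf S+\mathbf E^T\mathbf E\preceq2\mathbf I$. The triangle inequality therefore gives $\sqrt{Q_{n+1}}\le\sqrt{Q_n}+\sqrt2\,\Delta t|\mathbf r^n|$. By the Cauchy–Schwarz inequality,

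$$|\mathbf y|^2=\mathbf y^T\mathbf R\mathbf w-\mathbf d^T\mathbf E\mathbf y\le\sqrt{Q_n}\,\big(\mathbf y^T(\mathbf S+\mathbf E^T\mathbf E)\mathbf y\big)^{1/2}\le\sqrt{2Q_n}\,|\mathbf y| .$$

As $Q_0=0$, we arrive at the nonlinear stability estimate

$$|\mathbf w^+|\le2\Delta t\sum_{j\le n}|\mathbf r^j| . \tag{14}$$

This estimate also holds for $\xi_e\equiv1$. Comparison with the unloaded state of rest bounds both velocities by $2\mathcal I$. The Galerkin path $\mathbf x$ thus has $\ell(\mathbf x)\le2\omega T\mathcal I$. It is an HROM trajectory for the additional load $\mathbf r^n=\mathbf f_\xi^n[\mathbf x]-\mathbf f^n[\mathbf x]$, and $|\mathbf r^n|\le\omega\|\mathbf r^n\|_*$. Hence (14) gives (11). The last claim follows from Theorem 1(b). □

The tangents in (a) include those of closest-point projections and of penalty contact with fixed normals. For $a_1=0$ and small $\varepsilon$, the least damping allowed in (c) permits $\omega\Delta t\approx\sqrt2$, compared with the undamped limit $\omega\Delta t=2$. Energy estimates for related explicit schemes without hyper reduction are given in [18].

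## 7. INFLUENCE OF THE LENGTH OF THE LOADING PATH

At a fixed absolute tolerance, the mesh of Theorem 1 grows with $L$. We now show that this growth cannot be avoided.

A *sampling method* consists of a fixed set of elements and an arbitrary function that estimates $\mathbf f^n[\mathbf x]$ from $\mathbf x^n$ and the current states $\mathbf z_e^n$ of these elements. Both may depend on the model in any way. The definition includes ECSW, DEIM (counting all elements that it evaluates), and nonlinear or learned reconstructions from the same data.

**Theorem 3.** *(Lower bound)*
*Let $k^{-1/2}\le\varepsilon\le1/5$ and $8\le N\le\exp(2^{-15}k)$. There is a $k$-dimensional Galerkin ROM of a uniform elastic–perfectly plastic rod with the following property, for all sufficiently large $n_t$. If a sampling method with $s$ elements has a force error of at most $\varepsilon\rho$ in the norm $\|\cdot\|_*$ on all paths with*

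$$\ell(\mathbf x)\le N\rho\qquad\text{and}\qquad\max_n\|\mathbf x^n\|_K\le\tfrac32\rho ,$$

*then*

$$s>2^{-23}\frac{kN}{\varepsilon^2\sqrt{\log N}} . \tag{15}$$

*Proof.* We construct two paths that end with the same displacement and the same sampled states, but with different forces.

*a. The model.* Let $G=\lfloor1/(25\varepsilon^2)\rfloor$ and $\kappa=k-G$. Then $G\ge1/(50\varepsilon^2)$ and $\kappa\ge k/2$. The rod has $n_e=G2^\kappa$ elements, labelled by a group $j\in\{1,\dots,G\}$ and a sign vector $\mathbf a\in\{\pm1\}^\kappa$. For $\mathbf x=(\mathbf y,\mathbf w)\in\mathbb R^G\times\mathbb R^\kappa$, put

$$\mathbf B_{(j,\mathbf a)}\mathbf x=n_e^{-1/2}\big(\sqrt G\,y_j+\mathbf a\cdot\mathbf w\big),\qquad\rho_{(j,\mathbf a)}=n_e^{-1/2}.$$

Every strain field is compatible in a rod clamped at one end, so these matrices come from a reduced basis. The statement is invariant under linear changes of the reduced coordinates, and mass-orthonormality plays no role. We have $\mathbf K=\mathbf I$ and $\rho=1$.

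From now on, strains and stresses are multiplied by $\sqrt{n_e}$. The yield stress is then 1, and the force component conjugate to $y_j$ is $G^{-1/2}$ times the mean stress in group $j$.

Suppose that (15) fails. Then some group $j$ contains at most $s'=2^{-17}kN/\sqrt{\log N}$ sampled elements.

*b. Two histories.* Move $y_j$ from $0$ to $\pm3/(2\sqrt G)$ and back, with one sign for each path. This leaves the residual stress $\mp1/2$ in all elements of group $j$, and it does not affect the other groups.

Afterwards, both paths perform the same straight cycles $\mathbf 0\to(\mathbf 0,\mathbf w_i)\to\mathbf 0$. For an element $(j,\mathbf a)$, the scalar return mapping has three properties.

- If $|\mathbf a\cdot\mathbf w_i|\ge2$ for some $i$, both histories reach the same yield stress. Their states coincide from then on.
- If $|\mathbf a\cdot\mathbf w_i|\le1/2$ for all $i$, the element remains elastic. The stress difference stays equal to 1.
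- The stress difference never changes sign, because the update is monotone in the previous stress.

*c. One cycle.* For any $p'$ sign vectors there is a $\mathbf w$ with $|\mathbf w|^2\le1024p'/k$ such that $|\mathbf a\cdot\mathbf w|\ge2$ for at least half of them.

To see this, let $\mathbf w$ be $16/\sqrt\kappa$ times a standard Gaussian vector in their span. Each $\mathbf a\cdot\mathbf w$ has standard deviation 16, so $\Pr(|\mathbf a\cdot\mathbf w|<2)<1/10$. By Markov's inequality, more than half of the vectors fail with probability at most $1/5$. Likewise, $|\mathbf w|^2>512p'/\kappa$ has probability at most $1/2$. Some $\mathbf w$ avoids both events.

*d. Erasing the sample.* Let $p=\lfloor2^{-15}k/\log N\rfloor$, so that $p\ge1$ and $p\ge2^{-16}k/\log N$. Apply step c repeatedly to $p$ sampled elements of group $j$ whose two states still differ. Once fewer than $p$ remain, apply it to all of them until none is left.

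The first phase has at most $2s'/p\le N\sqrt{\log N}$ cycles, each with $|\mathbf w|^2\le\zeta^2:=1/(32\log N)$. Cycle number $i=0,1,\dots$ of the second phase has $|\mathbf w|^2\le2^{-i}\zeta^2$. Both paths stay in the ball of radius $3/2$, and their arc length is at most

$$3+2\zeta\big(N\sqrt{\log N}+4\big)\le4+N/\sqrt8<N .$$

For large $n_t$ they can be traversed at almost constant speed, with all turning points on the time grid, so that $\ell(\mathbf x)\le N$. Subdividing a straight segment does not change the scalar stresses. There are only finitely many sample sets, so one threshold for $n_t$ serves for all of them.

*e. The other elements.* By Hoeffding's inequality, the fraction of sign vectors with $|\mathbf a\cdot\mathbf w|>1/2$ is at most $2\exp(-1/(8|\mathbf w|^2))$. Summed over all cycles, this is at most

$$2\big(N\sqrt{\log N}+2\big)N^{-4}<1/2 .$$

At least half of group $j$ therefore keeps the stress difference 1, and no element contributes with the opposite sign. The final forces differ by at least $1/(2\sqrt G)\ge5\varepsilon/2$.

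Both paths end at $\mathbf x=\mathbf 0$ with identical states in all sampled elements. The method returns the same estimate for both, so one of its errors exceeds $\varepsilon$. This is a contradiction. □

**Corollary.** *(Size of the reduced mesh in perfect plasticity)*
*Let $s^*(k,N,\varepsilon)$ be the least $s$ such that, for every $k$-dimensional ROM with von Mises laws and every $n_t$, some sampling method with at most $s$ elements has a force error of at most $\varepsilon\rho$ on all paths with $\ell(\mathbf x)\le N\rho$. In the parameter range of Theorem 3,*

$$\frac{kN}{\varepsilon^2\sqrt{\log N}}\ \lesssim\ s^*(k,N,\varepsilon)\ \lesssim\ \frac{kN}{\varepsilon^2}\log^3\frac{kN}\varepsilon .$$

*The upper bound is attained by non-negative weights that keep the elastic Galerkin time step up to a factor $\sqrt{1+\varepsilon}$.*

*Proof.* Combine Theorem 3 with Theorem 1, applied with $q=0$ and accuracy $\varepsilon/\sqrt N$, and with Theorem 2(a). □

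Two special cases deserve mention. The choice $N=8$ shows that the factor $k/\varepsilon^2$ in Theorem 1(b) is necessary in this range of tolerances. The choice $N=\exp(2^{-15}k)$ shows that exponentially many elements can be needed for the tolerance $\rho/5$, although the amplitude never exceeds $3\rho/2$. For admissible laws without memory, Theorem 1(b) with $n_t=1$ achieves the same tolerance on the same ball with $O(k\log^3k)$ elements.

## 8. CONCLUSIONS

A sparsest ECSW solution with zero training error can have an arbitrarily small critical time step. For admissible material laws, this loss can always be avoided. A reduced mesh of nearly linear size in $k$, plus a multiple of the number of training equations, keeps the elastic Galerkin time step up to a factor $\sqrt{1+\varepsilon}$ and has a force error of at most $\varepsilon L$ on all paths of length at most $L$. For standard laws with sufficient damping, the explicit HROM then follows the Galerkin ROM for all loads of given total impulse.

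For von Mises perfect plasticity, the worst-case size of the reduced mesh is $kN/\varepsilon^2$ up to logarithmic factors, within the range of Theorem 3. Non-negative weights and the preservation of the time step therefore cost at most logarithmic factors compared with arbitrary sampling methods. The length of the loading path is an unavoidable cost.

These results have limits. The errors are measured against the Galerkin ROM, so the quality of the basis remains a separate matter. The constants have not been optimized, and no numerical experiments are reported. The lower bound concerns a specially constructed basis, and it does not cover methods that store the path or additional history variables. For general convex yield surfaces, Theorem 1(b) gives a mesh size that is quadratic in $N$ up to logarithms, and we do not know whether linear growth suffices.

---

[1] C. Farhat, P. Avery, T. Chapman, J. Cortial. Dimensional reduction of nonlinear finite element dynamic models with finite rotations and energy-based mesh sampling and weighting for computational efficiency. *Int. J. Numer. Methods Eng.* 2014; 98:625–662.

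[2] C. Farhat, T. Chapman, P. Avery. Structure-preserving, stability, and accuracy properties of the energy-conserving sampling and weighting method for the hyper reduction of nonlinear finite element dynamic models. *Int. J. Numer. Methods Eng.* 2015; 102:1077–1110.

[3] S. Chaturantabut, D. C. Sorensen. Nonlinear model reduction via discrete empirical interpolation. *SIAM J. Sci. Comput.* 2010; 32:2737–2764.

[4] C. Bach, L. Song, T. Erhart, F. Duddeck. Stability conditions for the explicit integration of projection based nonlinear reduced-order and hyper reduced structural mechanics finite element models. arXiv:1806.11404; 2018.

[5] M. Yano, A. T. Patera. An LP empirical quadrature procedure for reduced basis treatment of parametrized nonlinear PDEs. *Comput. Methods Appl. Mech. Eng.* 2019; 344:1104–1123.

[6] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 2012; 41:1704–1721.

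[7] M. K. de Carli Silva, N. J. A. Harvey, C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms.* 2016; 12(1).

[8] H. Avron, S. Toledo. Effective stiffness: generalizing effective resistance sampling to finite element matrices. arXiv:1110.4437; 2011.

[9] A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li, C. Musco. Agnostic active learning of single index models with linear sample complexity. *Conference on Learning Theory*; 2024. arXiv:2405.09312.

[10] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. *ACM Symposium on Theory of Computing*; 2024.

[11] M. Ortiz, P. Pedregal. Optimal history encoding for elastic-plastic hereditary laws: sharp input and constitutive approximation. arXiv:2607.09974; 2026.

[12] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 2015; 44:1573–1582.

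[13] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *ACM-SIAM Symposium on Discrete Algorithms*; 2020.

[14] J. C. Simo, T. J. R. Hughes. *Computational Inelasticity.* Springer; 1998.

[15] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer; 1991.

[16] H. Robbins, D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 1970; 41:1410–1429.

[17] P. Krejčí. *Hysteresis, Convexity and Dissipation in Hyperbolic Equations.* Gakkōtosho; 1996.

[18] T. Roubíček, C. Tsogka. Staggered explicit-implicit time-discretization for elastodynamics with dissipative internal variables. *ESAIM: M2AN.* 2021; 55:S397–S416.
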